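# Unbiased derivative-free ANOVA emulators with the optimal power of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study emulators of bounded models with $d$ inputs and interactions of a fixed order at most $s$. For such models, Lamboni's derivative-free emulators have a pointwise mean squared error (MSE) bound of order $d^{2s}/N$ after $N$ model runs. Under weaker smoothness assumptions, we construct an exactly unbiased emulator whose MSE is $O(\min\{d^{s-1/2}/N,\ d^{2s}/N^2\})$ at every point. More generally, smoothness $\alpha>s/2$ in each input gives the rate $\min\{d^{s-1+s/(2\alpha)}/N,\ (d^s/N)^{2\alpha/s}\}$. This rate is minimax optimal, jointly in $d$ and $N$, up to one logarithmic factor, and linear emulators cannot reach it. For bounded polynomials of degree $s\ge2$ on the discrete cube, the upper and lower bounds agree up to constants.

## 1. Introduction

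An emulator is built once from a limited number of runs of a model $f$. It then replaces $f$ at input values that were unknown when the runs were made. In high dimension, a common structural assumption is that the ANOVA decomposition of $f$ stops at a small order $s$. About $d^s$ components remain, and all of them may be active.

Lamboni [11] builds derivative-free emulators by inserting random finite differences into a derivative-based ANOVA expansion. His main convergence result (Theorem 3 and Corollary 5 there, with $d_0=s$) concerns bounded models of order $s$ and smoothness $\max(d,s+2)$. For fixed $s$ and inputs of fixed range, it gives
$$
\mathbb E\big[(\widehat f(x)-f(x))^2\big]=O(d^{2s}/N)\qquad\text{at every point }x. \tag{1}
$$

Other work uses different assumptions or error criteria. Finite-order weights lead to costs polynomial in $d$ [19], and summable weights give dimension-free $L_2$ errors for stochastic ANOVA quasi-interpolation [15]. Models with few active components are treated in [17], and worst-case recovery on grids in [5]. For bounded polynomials of degree $s$ on the discrete cube, $O(\log d)$ runs suffice in $L_2$ [4], whereas uniform accuracy requires order $d^s$ runs [18]. The criterion in (1) lies between these two, like the "for each" guarantee in sketching [1]. We know of no earlier result that determines its dependence on $d$.

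We make three contributions:

- an exactly unbiased emulator that replaces (1) by $O(\min\{d^{s-1/2}/N,\ d^{2s}/N^2\})$, with a corresponding rate for every smoothness $\alpha>s/2$ (Theorem 1 and Corollary 1);
- a lower bound for all adaptive randomized methods, including those that observe derivatives, which matches this rate up to a logarithm (Theorem 2);
- the exact minimax order on the discrete cube (Corollary 2).

The new emulator is thus accurate at each point with far fewer runs than there are components. It samples coefficients according to their unknown sizes, at a constant expected cost per draw.

Several ingredients are borrowed. The use of the Bohnenblust–Hille inequality in learning is due to [4], and decoupling by random partitions is classical [3]. Isolating a large coordinate by subsampling and adaptive search comes from sparse recovery [8, 9]; related sampling sketches appear in [12, 16]. We estimate inverse probabilities by geometric resampling [13], and remove the bias by randomizing a multilevel scheme [7, 14]. Gaussian priors for adaptive lower bounds go back at least to [6], and a Gaussian block-multilinear prior is used in [18].

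Section 2 gives the expansion on which the emulator rests. Section 3 constructs the emulator and states its properties. Section 4 discusses special cases, and Section 5 concludes. Proofs are in the appendices.

## General notation

Write $[d]=\{1,\dots,d\}$. The point $(x_u,0)$ agrees with $x$ on $u\subseteq[d]$ and is zero elsewhere. Positive constants $C,c$ may depend on $s$, on $\alpha$, and on auxiliary exponents that are eventually fixed in terms of these two. They never depend on $d$, $N$, $f$ or $x$.

For a real tensor $A$ indexed by $[d]^p$, let $\|A\|_q$ be the $\ell_q$ norm of its entries. Viewing $A$ as a multilinear form, put
$$
\|A\|_\vee=\max\{|A(z^1,\dots,z^p)|:\ z^1,\dots,z^p\in[-1,1]^d\}.
$$
The Bohnenblust–Hille inequality [2] states that $\|A\|_{2p/(p+1)}\le B_p\|A\|_\vee$, where $B_p$ depends only on $p$. By comparison of norms,
$$
\|A\|_2\le B_p\|A\|_\vee,\qquad d^{-p/q}\|A\|_q\le B_p\,d^{-(p+1)/2}\|A\|_\vee\quad\Big(1\le q\le\frac{2p}{p+1}\Big). \tag{2}
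$$

## 2. A multilevel ANOVA expansion

Fix $1\le s\le d$ and $\alpha>0$, and let $\nu=\lceil\alpha\rceil$. For $g\in C^{\nu-1}[0,1]$, set
$$
[g]_\alpha=\sup_{t\ne t'}\frac{|g^{(\nu-1)}(t)-g^{(\nu-1)}(t')|}{|t-t'|^{\alpha-\nu+1}}.
$$

**Assumption (A1).** The model $f:[0,1]^d\to[-1,1]$ is a sum of functions of at most $s$ variables.

**Assumption (A2).** Every univariate section $g(t)=f(x_1,\dots,x_{j-1},t,x_{j+1},\dots,x_d)$ satisfies $[g]_\alpha\le1$. If $s=1$, so that $f=f(0)+\sum_jf_j(x_j)$, we require $\sum_j[f_j]_\alpha^2\le1$.

Let $\mathcal F$ be the class of such models. No cross-partial derivative is assumed to exist. For $s=\alpha=1$, (A2) says that $f$ is $1$-Lipschitz in the Euclidean norm.

### 2.1. The expansion

The anchored components $f_u(x_u)=\sum_{v\subseteq u}(-1)^{|u\setminus v|}f(x_v,0)$ vanish when one of their variables is zero. Under (A1), $f=\sum_{|u|\le s}f_u$ (see [10]).

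At level $\ell\ge0$, divide $[0,1]$ into $m=2^\ell$ equal half-open cells, closing the last one. In each cell, take as nodes the midpoints of $\nu$ equal subintervals. Let $Y_\ell$ be the set of these $\nu m$ nodes, and let
$$
P_\ell g=\sum_{y\in Y_\ell}g(y)\psi_{\ell,y}
$$
be cellwise polynomial interpolation of degree $\nu-1$. Each $\psi_{\ell,y}$ is bounded by $C$ and vanishes outside the cell of $y$. Put $P_{-1}=0$. Then $P_\ell P_{\ell-1}=P_{\ell-1}$, and Taylor's formula gives
$$
\|g-P_\ell g\|_\infty\le C2^{-\alpha\ell}[g]_\alpha. \tag{3}
$$

Fix $\lambda=(p,r,\ell)$ with $1\le r\le p\le s$. For $k\in[p]$, $y\in Y_\ell$ and $\tilde g=g-g(0)$, define
$$
\mu^k_y(g)=\begin{cases}\tilde g(y),&k<r,\\ (\tilde g-P_{\ell-1}\tilde g)(y),&k=r,\\ (P_{\ell-1}\tilde g)(y),&k>r.\end{cases}
$$
Each $\mu_y^k$ is a *stencil*: a signed measure of total mass zero, with at most $\nu+2$ atoms and total variation at most $C$.

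Let $\mathcal I_\lambda$ consist of the pairs $i=(\mathbf j,\mathbf y)$, where $\mathbf j\in[d]^p$ has distinct entries and $\mathbf y\in Y_\ell^p$. The coefficient $a_i$ is obtained by applying $\mu^k_{y_k}$ in the variable $x_{j_k}$, for every $k$, to $f_u$ with $u=\{j_1,\dots,j_p\}$. Stencils annihilate constants, so $f_u$ may be replaced here by $f(x_u,0)$. One coefficient therefore costs at most $C$ runs. Set
$$
\Psi_i(x)=\prod_{k=1}^p\psi_{\ell,y_k}(x_{j_k}),\qquad g_\lambda=\sum_{i\in\mathcal I_\lambda}a_i\Psi_i.
$$

**Proposition 1.** For $f\in\mathcal F$, with uniform convergence,
$$
f=f(0)+\sum_{\ell\ge0}\ \sum_{1\le r\le p\le s}\frac{g_{(p,r,\ell)}}{p!}.
$$

*Proof.* See Appendix A.

### 2.2. Size of the coefficients

Given maps $y_1,\dots,y_p:[d]\to Y_\ell$, we call the tensor
$$
A_{\mathbf j}=a_{(\mathbf j,(y_1(j_1),\dots,y_p(j_p)))}
$$
a *selection*. Entries with repeated indices are set to zero. A *slice* of $A$ is obtained by fixing $j_r$; for $p=1$ it is a scalar, normed by its absolute value. Define
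$$
m_*=d^{1/(2\alpha)},\qquad \kappa=d^{-s/2}\max(m,m_*)^{-\alpha},\qquad \Gamma=\max(m/m_*,\,m_*/m)^\alpha.
$$

**Lemma 1.** For $f\in\mathcal F$, every selection $A$ has the following properties.

(i) $\|A\|_\vee\le C$, and each slice $A'$ satisfies $\|A'\|_\vee\le Cm^{-\alpha}$.

(ii) $\|A\|_2^2\le Cd^{s+1}\kappa^2$.

(iii) If $p=s$, then $\|A\|_1\le Cd^s\kappa$ and $\|A\|_{4/3}^{4/3}\le Cd^s(\kappa\Gamma)^{4/3}$.

*Proof.* See Appendix B.

Thus $\kappa$ controls the average size of a coefficient of order $s$. This control comes from boundedness below the resolution $m_*$, and from smoothness above it.

## 3. Derivative-free emulators

An emulator is a randomized algorithm that evaluates $f$ exactly, possibly adaptively, and returns a function on $[0,1]^d$. It is not told where that function will be used.

### 3.1. Stochastic surrogates from sampled coefficients

**Definition 1.** A *sampler* on a finite set $\mathcal I$, with *profile* $(\omega_i)$, is a randomized procedure that returns $I\in\mathcal I\cup\{*\}$ and a weight $W\ge0$ such that
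$$
\mathbb E[W1_{I=i}]=1,\qquad \mathbb E[W^21_{I=i}]\le\omega_i\qquad(i\in\mathcal I).
$$
The symbol $*$ stands for an empty output.

A *query* to a tensor $A$ returns $A(z^1,\dots,z^p)$ for chosen vectors $z^k\in\{-1,0,1\}^d$.

**Lemma 2.** Let $p\ge1$, $0<\gamma<1$ and $K>0$ be given, and put $\tau=Kd^{-(p+1)/2}$. For an unknown tensor with $\|A\|_\vee\le K$, there is a sampler on $[d]^p$ that uses only queries and has profile
$$
\omega_{\mathbf j}=C_{p,\gamma}\,d^p(1+|A_{\mathbf j}|/\tau)^{-\gamma}.
$$
Every moment of its number of queries is bounded independently of $d$, $K$ and $A$.

*Proof.* See Appendix C.

**Lemma 3.** Let $f\in\mathcal F$ and $0<\gamma<1$. For each $\lambda=(p,r,\ell)$, there is a sampler on $\mathcal I_\lambda$ that uses only runs of $f$ and has profile
$$
\omega_i=\begin{cases}C(dm)^p,&p<s,\\ C(dm)^s(1+|a_i|/\kappa)^{-\gamma},&p=s.\end{cases}
$$
Every moment of its number of runs is bounded independently of $d$, $\lambda$ and $f$.

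*Proof.* See Appendix D.

Now let $\alpha>s/2$. Choose $\delta\in(0,1/2]$ and $\gamma\in[2/3,1)$ such that
$$
2\delta+4\alpha(1-\gamma)\le\min(s,2\alpha-s),\qquad (s+\delta)/\gamma\le2\alpha-\delta. \tag{4}
$$
Both conditions hold when $\delta$ and $1-\gamma$ are small. For a budget $N$ and a small constant $c_0$, set
$$
m_0=\max(m_*,N^{1/s}/d),\qquad \Delta_\ell=\max(2^\ell/m_0,\ m_0/2^\ell),\qquad N_\ell=c_0N\Delta_\ell^{-\delta}.
$$
Independently for each $\lambda=(p,r,\ell)$, proceed as follows.

1. Call the sampler of Lemma 3 a $\mathrm{Poisson}(N_\ell)$ number of times. Let $S\subseteq\mathcal I_\lambda$ be the set of indices returned.
2. Independently, call it another $\mathrm{Poisson}(N_\ell)$ number of times, obtaining pairs $(I_b,W_b)$.
3. Compute the coefficients of all returned indices, and put
$$
\widehat g_\lambda=\sum_{i\in S}a_i\Psi_i+\frac1{N_\ell}\sum_{b:\ I_b\notin S\cup\{*\}}W_b\,a_{I_b}\Psi_{I_b}.
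$$

Since $\sum_\ell N_\ell<\infty$, almost surely only finitely many calls are made. They can be generated by drawing their total number first. The emulator is
$$
\widehat f_N=f(0)+\sum_{\ell\ge0}\ \sum_{1\le r\le p\le s}\frac{\widehat g_{(p,r,\ell)}}{p!}. \tag{5}
$$

### 3.2. Statistical properties

Define $R=d^sm_0^{s-2\alpha}/N$. For $\alpha>s/2$, this equals
$$
R=\min\left\{\frac{d^{\,s-1+s/(2\alpha)}}{N},\ \Big(\frac{d^s}{N}\Big)^{2\alpha/s}\right\}.
$$

#### 3.2.1. Bias and mean squared error

**Theorem 1.** Let $\alpha>s/2$, $d\ge s$ and $N\ge2$. For every $f\in\mathcal F$, the emulator (5) uses at most $N$ runs on average. For every $x\in[0,1]^d$,
$$
\mathbb E[\widehat f_N(x)]=f(x),\qquad \mathbb E\big[(\widehat f_N(x)-f(x))^2\big]\le CR.
$$
The MSE bound also holds for the variant that stops and returns zero whenever it would exceed $N$ runs.

*Proof.* See Appendix E.

The bound is uniform in $x$. It therefore also controls the integrated MSE under any input distribution on the cube, including distributions with dependent inputs.

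To compare with [11], write $f\in\mathcal H_k$ if the Taylor polynomial of degree $k-1$ at $y$ approximates $f(x)$ within $M_k\|x-y\|_2^k$ for all $x,y$. For $k=0$, this means $|f|\le M_0$.

**Corollary 1.** Let $f\in C^s\cap\mathcal H_0\cap\mathcal H_s$ be a sum of functions of at most $s$ variables on a box with sides at most $b$. Put $M=\max(M_0,\ s!\,b^sM_s)$. Given $M$ and $N\ge2$, there is an unbiased emulator that uses at most $N$ runs on average and satisfies, throughout the box,
$$
\mathbb E\big[(\widehat f(x)-f(x))^2\big]\le C_sM^2\min\left\{\frac{d^{s-1/2}}N,\ \frac{d^{2s}}{N^2}\right\}.
$$

*Proof.* We have $|\partial_j^sf|\le s!M_s$. If $s=1$, additivity and $\|\nabla f\|_2\le M_1$ also give $\sum_j\|f_j'\|_\infty^2\le M_1^2$. After rescaling the box, $f/M$ therefore belongs to $\mathcal F$ with $\alpha=s$. Apply Theorem 1. ∎

**Remark 1.** Corollary 1 covers the models of [11, Corollary 5] on a box, with $b=1/\rho_{\min}$, where $\rho_{\min}$ is the lower bound on the input densities assumed there. Our constant involves $M_0$, which [11] assumes finite. If only $M_1$ and $M_s$ may enter the constant, subtract the value at a corner and replace $M_0$ by $b\sqrt d\,M_1$. This gives $O(d^{s+1/2}/N)$, which still improves (1) for every $s$.

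#### 3.2.2. Optimality

Let $\mathcal F^\circ\subset\mathcal F$ consist of the models that extend to $\mathbb R^d$ with bounded derivatives of all orders and with $M_k\le1$ for every integer $0\le k\le\alpha$. These models meet the smoothness assumptions of [11]. Lower bounds for $\mathcal F^\circ$ also hold for $\mathcal F$.

**Theorem 2.** Let $\alpha>0$, $d\ge s$ and $N\ge1$. Suppose that, for each $f\in\mathcal F^\circ$, a randomized algorithm observes on average at most $N$ adaptively chosen real linear functionals of $f$. Then its output satisfies
$$
\sup_{f\in\mathcal F^\circ}\ \sup_x\ \mathbb E\big[(\widehat f(x)-f(x))^2\big]\ge c\min\left\{1,\ \frac R{\log(2m_0)}\right\}.
$$

*Proof.* See Appendix F.

Function values and values of partial derivatives are such functionals, each scalar counting once. The zero emulator has MSE at most $1$. Hence, for $\alpha>s/2$, the minimax MSE has order $\min(1,R)$ up to the factor $\log(2m_0)$.

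Taking $\alpha=s$ and $N=\lceil d^{s-1/2}\rceil$ shows that the exponent $s-1/2$ in Corollary 1 cannot be lowered. Taking $\alpha<s/2$ and $N\to\infty$ shows that the parametric rate is impossible below smoothness $s/2$.

Once their tuning parameters are fixed, the emulators of [11] and [15] are linear in $f$. The next statement shows that this limits their performance.

**Proposition 2.** Let $\widehat f=\mathcal Lf$, where $\mathcal L$ is a random linear operator whose law does not depend on $f$. If its rank is at most $\lfloor d/s\rfloor^s/2$, then its worst pointwise MSE on $\mathcal F^\circ$ is at least $c$.

*Proof.* See Appendix G.

## 4. Illustrations

### 4.1. Low interaction orders

For $\alpha=s$, the table gives the order of the number of runs for a fixed small pointwise MSE.

| | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|
| Sufficient by [11] | $d^2$ | $d^4$ | $d^6$ |
| Necessary for linear emulators | $d$ | $d^2$ | $d^3$ |
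| Sufficient by Theorem 1 | $d^{1/2}$ | $d^{3/2}$ | $d^{5/2}$ |
| Necessary by Theorem 2 | $d^{1/2}/\log d$ | $d^{3/2}/\log d$ | $d^{5/2}/\log d$ |

### 4.2. Polynomials on the discrete cube

For binary inputs, the logarithmic gap disappears.

**Corollary 2.** Let $s\ge2$ and $2\le N\le cd^s$. Over polynomials $f:\{0,1\}^d\to[-1,1]$ of degree at most $s$, the minimax pointwise MSE with $N$ runs is of order
$$
\min\{1,\ d^{s-1}/N\}.
$$

*Proof.* See Appendix H.

## 5. Conclusion

For a fixed interaction order $s$ and inputs of fixed range, the factor $d^{2s}$ in the parametric rate of [11] can be lowered to $d^{s-1/2}$, and no smaller power is possible at smoothness $s$. The resulting emulator is unbiased and needs smoothness only along the coordinate axes. Its rate becomes faster than parametric once $N$ exceeds $d^{s+1/2}$.

The construction assumes exact evaluations and exact interaction order. We have not tracked the dependence of the constants on $s$, so we claim no gain when $s$ grows with $d$. The logarithmic gap between Theorems 1 and 2 remains open.

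## Appendix A. Proof of Proposition 1

Fix a tuple $\mathbf j$ with distinct entries and let $u=\{j_1,\dots,j_p\}$. Since $f_u$ vanishes when one variable is zero, the subtraction of $g(0)$ in the stencils has no effect on it. For any operator $P$,
$$
\sum_{r=1}^p\mathrm{Id}^{\otimes(r-1)}\otimes(\mathrm{Id}-P)\otimes P^{\otimes(p-r)}=\mathrm{Id}-P^{\otimes p}.
$$
Hence the contribution of $\mathbf j$ to $\sum_rg_{(p,r,\ell)}$ is
$$
P_\ell^{\otimes p}(\mathrm{Id}-P_{\ell-1}^{\otimes p})f_u=(P_\ell^{\otimes p}-P_{\ell-1}^{\otimes p})f_u.
$$
These terms telescope in $\ell$. The same operator identity, together with (3) and the uniform boundedness of $P_\ell$, gives $\|f_u-P_\ell^{\otimes p}f_u\|_\infty\le C2^{-\alpha\ell}$. Each set $u$ arises from $p!$ tuples, which proves the formula. ∎

## Appendix B. Proof of Lemma 1

**Homogeneous parts.** Put $f^{(p)}=\sum_{|u|=p}f_u$. If a random set $w$ contains each coordinate independently with probability $t$, then
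$$
\mathbb E f(x_w,0)=\sum_{p=0}^st^pf^{(p)}(x).
$$
Interpolate at $t=0,1/s,\dots,1$. This writes $f^{(p)}$ as a linear combination of the functions $f(x_w,0)$, with absolute coefficient sum at most $C$. Thus $|f^{(p)}|\le C$, and its sections have seminorm at most $C$.

**Decoupling.** Let $q\ge1$ and $h=\sum_{|u|=q}h_u(x_u)$. For $k\in[q]$ and $j\in[d]$, let $\mu_{k,j}$ be stencils of total variation at most $2L$. Define $H_{\mathbf j}$ by applying each $\mu_{k,j_k}$ in $x_{j_k}$ to $h_{\{j_1,\dots,j_q\}}$, with $H_{\mathbf j}=0$ for repeated indices. We claim that
$$
\|H\|_\vee\le(2Lq)^q\|h\|_\infty. \tag{6}
$$

For a colouring $\chi:[d]\to[q]$, let $H^\chi_{\mathbf j}=H_{\mathbf j}\prod_k1_{\chi(j_k)=k}$. Given $z^k\in[-1,1]^d$, write
$$
z_j^k\mu_{k,j}=L(\pi_{k,j}^{+1}-\pi_{k,j}^{-1})
$$
with finitely supported probability measures. This is possible because the positive and negative parts have equal mass at most $L$, so both can be padded with the same atom. Then
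$$
H^\chi(z^1,\dots,z^q)=L^q\sum_{\eta\in\{\pm1\}^q}\eta_1\cdots\eta_q\int h\ d\bigotimes_{j=1}^d\pi_{\chi(j),j}^{\eta_{\chi(j)}}.
$$
Indeed, $h_u$ cancels from the right side if $u$ misses a colour, and otherwise $u$ has exactly one element of each colour. Hence $\|H^\chi\|_\vee\le(2L)^q\|h\|_\infty$. A uniform colouring satisfies $\mathbb EH^\chi=q^{-q}H$, which proves (6).

**Part (i).** Apply (6) to $f^{(p)}$ to obtain $\|A\|_\vee\le C$. For the slice $j_r=j$, let $h$ be the result of applying $\mu^r_{y_r(j)}$ to $f^{(p)}$ in $x_j$. Only components containing $j$ survive, so $h$ is a sum of functions of $p-1$ variables. Moreover $\|h\|_\infty\le Cm^{-\alpha}$, by (3) if $\ell\ge1$ and by boundedness if $\ell=0$. This is the required bound for $p=1$. For $p\ge2$, apply (6) with $q=p-1$.

**Part (ii).** Apply the first inequality in (2) to $A$ and to its $d$ slices. This gives $\|A\|_2^2\le C\min(1,dm^{-2\alpha})=Cd^{s+1}\kappa^2$.

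**Part (iii).** If $s\ge2$, applying (2) to $A$ and to its slices gives
$$
\|A\|_1\le C\min\{d^{(s-1)/2},\ d\cdot d^{(s-2)/2}m^{-\alpha}\}=Cd^s\kappa.
$$
Since $4/3\le2s/(s+1)$, it also gives $d^{-3s/4}\|A\|_{4/3}\le Cd^{-(s+1)/2}\le C\kappa\Gamma$.

If $s=1$, then $\|A\|_1=\|A\|_\vee\le C$. Also $\|A\|_2\le Cm^{-\alpha}$, by (3) and (A2) for $\ell\ge1$ and by (i) for $\ell=0$. Consequently
$$
\|A\|_1\le C\min(1,\sqrt d\,m^{-\alpha})=Cd\kappa,\qquad d^{-3/4}\|A\|_{4/3}\le d^{-1/2}\|A\|_2\le C\kappa\Gamma.\qquad∎
$$

## Appendix C. Proof of Lemma 2

**The search.** A *shape of size $t$* is a vector of nonnegative integers $(t_1,\dots,t_p)$ with sum $t$ and with $2^{t_k}\le d$ for all $k$. There are at most $(t+1)^p$ such shapes. When one exists, define $\mathrm{Search}(t)$ as follows.

Draw a uniform shape of size $t$. Then draw independent uniform sets $J_k\subseteq[d]$ of size $2^{t_k}$ and independent uniform sign vectors $\xi^2,\dots,\xi^p$. For $k=1,\dots,p$, having found $j_1,\dots,j_{k-1}$, consider
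$$
v^k_j=A(e_{j_1},\dots,e_{j_{k-1}},e_j,\xi^{k+1},\dots,\xi^p), \tag{7}
$$
where the $e_j$ are the coordinate vectors. Halve $J_k$ repeatedly, keeping the half on which $|\sum_jv_j^k|$ is larger, until one index $j_k$ remains. Halves and ties are decided by a fixed rule. The search returns $\mathbf j$ after $2t$ queries.

Let $\mathrm{Search}(t\mid\mathbf j)$ be the same procedure with each $J_k$ conditioned to contain the prescribed index $j_k$. Let $t(\mathbf j)$ be the largest integer $t$ such that
$$
2^t\le\max(1,\ 8^{-p}|A_{\mathbf j}|/\tau).
$$
We claim that, for $t=t(\mathbf j)$, a shape of size $t$ exists and
$$
\rho_{\mathbf j}:=\mathbb P\big(\mathrm{Search}(t\mid\mathbf j)=\mathbf j\big)\ge(3/32)^p(t+1)^{-p}. \tag{8}
$$

**Proof of (8).** If $t=0$, the probability is one. Suppose $t\ge1$, and define the vectors (7) using the prescribed $\mathbf j$. They satisfy
$$
v^p_{j_p}=A_{\mathbf j}\ne0,\qquad v^{k-1}_{j_{k-1}}=\langle v^k,\xi^k\rangle,\qquad \|v^1\|_1\le K.
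$$
For fixed $v$, the Paley–Zygmund inequality and $\mathbb E\langle v,\xi\rangle^4\le3\|v\|_2^4$ give $\mathbb P(|\langle v,\xi\rangle|\ge\|v\|_2/2)\ge3/16$. The vector $v^k$ depends only on $\xi^{k+1},\dots,\xi^p$. Revealing the signs in reverse order, we find that with probability at least $(3/16)^{p-1}$,
$$
|v^{k-1}_{j_{k-1}}|\ge\frac{\|v^k\|_1}{2\sqrt d}\qquad(2\le k\le p).
$$

On this event, the numbers $\beta_k=d|v^k_{j_k}|/(2\|v^k\|_1)$ lie in $(0,d/2]$, and
$$
\prod_{k=1}^p\beta_k\ge\Big(\frac d2\Big)^p(2\sqrt d)^{1-p}\frac{|A_{\mathbf j}|}K\ge4^{-p}\frac{|A_{\mathbf j}|}\tau\ge2^{p+t}.
$$
Rounding $\max(1,\beta_k)$ down to a power of two loses at most a factor two. There is therefore a shape of size $t$ with $2^{t_k}\le\max(1,\beta_k)$ for all $k$. It is drawn with probability at least $(t+1)^{-p}$.

Condition on the signs and on this shape. The events
$$
\sum_{j\in J_k\setminus\{j_k\}}|v_j^k|<|v_{j_k}^k|\qquad(k\in[p]) \tag{9}
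$$
are independent, and each has probability at least $1/2$. This is clear if $t_k=0$. Otherwise the left side has mean at most $2^{t_k}\|v^k\|_1/d\le|v^k_{j_k}|/2$, and Markov's inequality applies. Under (9), the triangle inequality shows that every halving retains $j_k$. This proves (8).

**The sampler.** Draw $T\ge0$ with probabilities $w_t$ proportional to $2^{-(1-\gamma)t/2}$. Return $*$ if no shape of size $T$ exists. Otherwise obtain $\mathbf j$ from $\mathrm{Search}(T)$, query $A_{\mathbf j}$, and return $*$ unless $t(\mathbf j)=T$.

If $t(\mathbf j)=T$, repeat $\mathrm{Search}(T\mid\mathbf j)$ independently until it returns $\mathbf j$. Let $G$ be the number of attempts, and output
$$
I=\mathbf j,\qquad W=\frac{d^pG}{w_T2^T}.
$$

Fix $\mathbf j$ and put $t=t(\mathbf j)$. For every shape of size $t$, the box $J_1\times\dots\times J_p$ contains $\mathbf j$ with probability $2^td^{-p}$. Hence $\mathbb P(I=\mathbf j)=w_t2^td^{-p}\rho_{\mathbf j}$. Given $I=\mathbf j$, the variable $G$ is geometric, with mean $1/\rho_{\mathbf j}$ and second moment at most $2/\rho_{\mathbf j}^2$. Therefore $\mathbb E[W1_{I=\mathbf j}]=1$ and
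$$
\mathbb E[W^21_{I=\mathbf j}]\le\frac{2d^p}{\rho_{\mathbf j}w_t2^t}\le Cd^p(t+1)^p2^{-(1+\gamma)t/2}\le Cd^p(1+|A_{\mathbf j}|/\tau)^{-\gamma}.
$$

The number of queries is at most $(2T+1)(1+G)$, with $G=0$ for an empty output. Its moments are bounded by (8) and the geometric tail of $T$. ∎

## Appendix D. Proof of Lemma 3

For $p<s$, draw $I$ uniformly and take $W=|\mathcal I_\lambda|$.

For $p=s$, draw $\mathbf y\in Y_\ell^s$ and $\chi:[d]\to[s]$ uniformly and independently. The tensor $A=(a_{(\mathbf j,\mathbf y)})_{\mathbf j}$ is a selection. Define $A^\chi$ as in Appendix B. Passing from $A$ to $A^\chi$ only restricts the test vectors, so it does not increase $\|\cdot\|_\vee$ for the tensor or its slices.

A query to $A^\chi$ is a signed sum of at most $2^s$ sums of entries of $A$ over boxes $J_1\times\dots\times J_s$ with pairwise disjoint sides. Such a box sum equals the result of applying $\mu^k_{y_k}$ in $t_k$, for all $k$, to
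$$
(t_1,\dots,t_s)\longmapsto f\Big(\sum_{k=1}^st_k\mathbf 1_{J_k}\Big).
$$
Indeed, only components meeting every $J_k$ survive. By (A1), these consist of exactly one element of each $J_k$. A query therefore costs at most $C$ runs.

Now apply Lemma 2 in one of two ways.

- If $s=1$ or $m\le m_*$, apply it to $A^\chi$ with $K=Cd^{(s+1)/2}\kappa$. This choice is valid by Lemma 1(iii) in the first case and by Lemma 1(i) in the second.
- Otherwise, draw $j_r$ uniformly and apply it to that slice of $A^\chi$, with $K=Cm^{-\alpha}$. Multiply the weight by $d$.

In both cases $\tau=C\kappa$. Discard the output unless $\chi(j_k)=k$ for all $k$. If it is kept, return $(\mathbf j,\mathbf y)$ and multiply the weight by $s^s(\nu m)^s$.

A fixed $i\in\mathcal I_\lambda$ has the drawn nodes and the required colours with probability $s^{-s}(\nu m)^{-s}$. On that event $A^\chi_{\mathbf j}=a_i$. Both conditions of Definition 1, and the cost bound, now follow from Lemma 2. ∎

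## Appendix E. Proof of Theorem 1

**One term of the expansion.** Fix $x$ and $\lambda$. Given $S$, the second sum in $\widehat g_\lambda(x)$ is compound Poisson. Its mean is $\sum_{i\notin S}a_i\Psi_i(x)$, and its variance is at most $N_\ell^{-1}\sum_{i\notin S}\omega_ia_i^2\Psi_i(x)^2$. In particular, $\mathbb E[\widehat g_\lambda(x)\mid S]=g_\lambda(x)$.

By Cauchy–Schwarz, any sampler satisfies $\mathbb P(I=i)\ge1/\omega_i$. Hence $\mathbb P(i\notin S)\le e^{-N_\ell/\omega_i}$. For every $\theta\ge1$, the variance $V_\lambda$ of $\widehat g_\lambda(x)$ therefore satisfies
$$
V_\lambda\le\sum_ia_i^2\Psi_i(x)^2\frac{\omega_i}{N_\ell}e^{-N_\ell/\omega_i}\le C_\theta\sum_{i:\ \Psi_i(x)\ne0}a_i^2\Big(\frac{\omega_i}{N_\ell}\Big)^\theta. \tag{10}
$$
The indices in the last sum are covered by $\nu^p$ selections: for $(b_1,\dots,b_p)\in[\nu]^p$, let $y_k(j)$ be the $b_k$-th node of the cell containing $x_j$.

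Put $Q=(dm)^s/N_\ell$. We claim that
$$
V_\lambda\le C_\theta\,Q^\theta d^s\kappa^2\qquad(\theta\ge1/\gamma), \tag{11}
$$
$$
V_\lambda\le C\,Q\,d^s\kappa^2\,\Gamma^{4(1-\gamma)}. \tag{12}
$$

If $p<s$, then $\omega_i/N_\ell\le CQ/d$. Both claims follow from (10) and Lemma 1(ii).

Let $p=s$. When $\theta\gamma\ge1$, we have $a_i^2(1+|a_i|/\kappa)^{-\theta\gamma}\le\kappa|a_i|$, so Lemma 1(iii) gives (11). For (12), take $\theta=1$ in (10). Each summand is then at most $CQ\kappa^\gamma|a_i|^{2-\gamma}$. With $\zeta=3(1-\gamma)\in(0,1]$, Hölder's inequality and Lemma 1(iii) give, for each selection,
$$
\sum_{\mathbf j}|A_{\mathbf j}|^{2-\gamma}\le\|A\|_1^{1-\zeta}\big(\|A\|_{4/3}^{4/3}\big)^\zeta\le Cd^s\kappa^{2-\gamma}\Gamma^{4(1-\gamma)}.
$$
This proves (12).

**Summation over levels.** We show that
$$
V_\lambda\le CR\,\Delta_\ell^{-\delta}. \tag{13}
$$
Recall that $d^s\kappa^2=\max(m,m_*)^{-2\alpha}$.

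If $m_0=m_*$, then $\Gamma=\Delta_\ell^\alpha$, and (12) gives
$$
V_\lambda\le CR\,\Delta_\ell^{\,\delta+4\alpha(1-\gamma)-\min(s,2\alpha-s)}.
$$
The first condition in (4) yields (13).

If $m_0>m_*$, then $N=(dm_0)^s$ and $R=m_0^{-2\alpha}$. Thus
$$
Q=c_0^{-1}(m/m_0)^s\Delta_\ell^\delta,\qquad d^s\kappa^2\le R\,(m/m_0)^{-2\alpha}.
$$
For $m\ge m_0$, take $\theta=1/\gamma$ in (11). The exponent of $\Delta_\ell$ is then $(s+\delta)/\gamma-2\alpha\le-\delta$. For $m<m_0$, the exponent is $2\alpha-\theta(s-\delta)$, which is at most $-\delta$ for a sufficiently large fixed $\theta$. This proves (13).

The $\widehat g_\lambda$ are independent, and $\sum_\ell\Delta_\ell^{-\delta}\le C$. By (13) and Proposition 1, the series (5) at $x$ converges in mean square, with mean $f(x)$ and variance at most $CR$.

**Cost.** Let $X$ count all runs except the one at $0$. It is a sum of independent compound Poisson variables of total intensity at most $Cc_0N$. By Lemma 3, its $k$-th cumulant is at most $C_kc_0N$. Choose $c_0$ so that $\mathbb EX\le N/4$. The expected total cost is then at most $N$.

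The cumulant bounds give $\mathbb E(X-\mathbb EX)^{2k}\le C_kN^k$. Since $N\ge2$,
$$
\mathbb P(1+X>N)\le\mathbb P(X-\mathbb EX>N/4)\le C_kN^{-k}.
$$
Returning zero on this event adds at most its probability to the MSE. To finish, take $k\ge2\alpha/s$ and use $R\ge N^{-2\alpha/s}$. ∎

## Appendix F. Proof of Theorem 2

**A family of models.** Put $n=\lfloor d/s\rfloor\ge d/(2s)$, and label $sn$ of the inputs as $x_{r,j}$, with $r\in[s]$ and $j\in[n]$. Take $m=\lceil C_1m_0\rceil$, with $C_1\ge1$ large enough that
$$
(nm)^s\ge32000N. \tag{14}
$$
Fix $\phi\in C_c^\infty(0,1)$ with $|\phi|\le1$ and $\int\phi=0$, taking both values $1$ and $-1$. Define $\Phi(x)\in\mathbb R^{([n]\times[m])^s}$ and $f_U$ by
$$
\Phi(x)_{(j_1,b_1),\dots,(j_s,b_s)}=\prod_{r=1}^s\phi(mx_{r,j_r}-b_r+1),\qquad f_U(x)=\langle U,\Phi(x)\rangle.
$$
An assignment $\mathbf b=(b_{r,j})\in[m]^{sn}$ of one cell to each input extracts from $U$ a tensor $U^{\mathbf b}$ indexed by $[n]^s$. Let $\|U\|_*$ be the largest value of $|U^{\mathbf b}(z^1,\dots,z^s)|$ over all assignments and all Euclidean unit vectors.

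At any $x$, at most one bump is active in each input, so $|f_U(x)|\le n^{s/2}\|U\|_*$. Consider the $k$-th derivative of $f_U$ in a unit direction $h$, with $k\ge1$. It is $m^k$ times a sum of $s^k$ terms $U^{\mathbf b}(z^1,\dots,z^s)$, where
$$
z_j^r=\phi^{(k_r)}(mx_{r,j}-b_{r,j}+1)\,h_{r,j}^{k_r},\qquad \sum_rk_r=k.
$$
Here $\|z^r\|_2\le\sqrt n$ if $k_r=0$, and $\|z^r\|_2\le C_k$ otherwise. The derivative is therefore bounded by $C_km^kn^{(s-1)/2}\|U\|_*$.

A section of $f_U$ is a constant plus disjoint bumps with amplitudes at most $n^{(s-1)/2}\|U\|_*$. Its seminorm is thus at most $Cm^\alpha n^{(s-1)/2}\|U\|_*$. For $s=1$, the squared seminorms sum to at most $Cm^{2\alpha}\sum_j\max_bU_{j,b}^2=Cm^{2\alpha}\|U\|_*^2$. Since $m^\alpha\ge\sqrt n$, a sufficiently small $c_1$ ensures that
$$
\|U\|_*\le\Lambda:=c_1m^{-\alpha}n^{-(s-1)/2}\quad\Longrightarrow\quad f_U\in\mathcal F^\circ. \tag{15}
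$$

**Two priors.** Let $Z$ have independent standard Gaussian entries. The unit sphere of $\mathbb R^n$ has a $1/(2s)$-net of size at most $(1+4s)^n$. Restricting each $z^r$ to this net loses at most a factor two in $\|Z\|_*$. A union bound over at most $(m(1+4s))^{sn}$ standard Gaussian variables gives a constant $C_2\ge10$ such that
$$
\mathbb P\big(\|Z\|_*>C_2\sqrt{n\log(2m)}\big)\le1/20.
$$
Set $\sigma=\Lambda/\big(2C_2\sqrt{n\log(2m)}\big)$.

Draw a point $x^*$ independently of $Z$ as follows. Each labelled input independently chooses a uniform cell and a uniform sign, and is placed where the bump of that cell equals that sign. The other inputs are zero. Then $v=\Phi(x^*)$ satisfies
$$
\|v\|_2^2=n^s,\qquad \|v\|_*\le n^{s/2},\qquad \mathbb E[vv^\top]=m^{-s}\,\mathrm{Id}.
$$
Define
$$
\epsilon^2=\min\left\{\frac{\Lambda^2n^s}4,\ \frac{\sigma^2n^{2s}m^s}{500N}\right\},\qquad U_0=\sigma Z,\qquad U_1=\sigma Z+\epsilon n^{-s}v. \tag{16}
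$$
By (15), each of $f_{U_0}$ and $f_{U_1}$ belongs to $\mathcal F^\circ$ with probability at least $19/20$.

By (14) and $C_2\ge10$, we have $\epsilon\ge8\sigma n^{s/2}$. For $\iota\in\{0,1\}$, the variable $f_{U_\iota}(x^*)-\iota\epsilon$ is centred Gaussian with variance $\sigma^2n^s$. Hence
$$
\mathbb P\big(|f_{U_\iota}(x^*)-\iota\epsilon|\ge\epsilon/4\big)\le1/20. \tag{17}
$$

**The observations do not separate the priors.** Stop the algorithm after $20N$ observations, returning zero if it has not finished. Extend it arbitrarily to answers on which it is undefined.

On our family, each observation has the form $\langle U,q\rangle$. By Gram–Schmidt and padding, which (14) permits, we may assume that there are exactly $20N$ adaptively chosen orthonormal vectors $q_t$. Given $x^*$, the internal randomness and the past answers, the next answer under $U_\iota$ is Gaussian with mean $\iota\epsilon n^{-s}\langle v,q_t\rangle$ and variance $\sigma^2$.

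Let $\mathbb P_\iota$ be the joint law of $x^*$, the internal randomness and the answers. Under $\mathbb P_0$, the $q_t$ are independent of $v$. The chain rule for relative entropy gives
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac{\epsilon^2}{2\sigma^2n^{2s}}\sum_{t=1}^{20N}\mathbb E_0\langle v,q_t\rangle^2=\frac{10N\epsilon^2}{\sigma^2n^{2s}m^s}\le\frac1{50}.
$$
By Pinsker's inequality, the two error probabilities of any test sum to at least $9/10$.

**Conclusion.** Let $\mathcal E$ be the worst MSE of the original algorithm on $\mathcal F^\circ$. Decide $\iota=1$ when the stopped algorithm's output at $x^*$ exceeds $\epsilon/2$. Under either prior, an error requires one of four events:

- the model lies outside $\mathcal F^\circ$;
- the event in (17) occurs;
- the model lies in $\mathcal F^\circ$ and more than $20N$ observations are requested;
- the model lies in $\mathcal F^\circ$ and the original output misses $f(x^*)$ by at least $\epsilon/4$.

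The first three each have probability at most $1/20$, and the last at most $16\mathcal E/\epsilon^2$. Thus $9/10\le3/10+32\mathcal E/\epsilon^2$, so $\mathcal E\ge\epsilon^2/60$.

Finally, $n\asymp d$ and $m\asymp m_0$, so (16) gives
$$
\epsilon^2\ge c\min\left\{dm_0^{-2\alpha},\ \frac R{\log(2m_0)}\right\}.
$$
The first term equals $1$ if $m_0=m_*$, and equals $dR$ otherwise. This proves the theorem. ∎

## Appendix G. Proof of Proposition 2

With the notation of Appendix F, let $h_{\mathbf j}=c\prod_{r=1}^s\phi(x_{r,j_r})$ for $\mathbf j\in[n]^s$. For small $c$, these functions belong to $\mathcal F^\circ$. They are orthogonal in $L_2([0,1]^d)$, and their common squared norm $c'>0$ does not depend on $d$.

If $E$ is a subspace of dimension at most $n^s/2$, Bessel's inequality gives
$$
\sum_{\mathbf j}\operatorname{dist}(h_{\mathbf j},E)^2\ge c'n^s/2.
$$
Apply this to the square-integrable part of the range of $\mathcal L$, and take expectations. Some $h_{\mathbf j}$ has integrated MSE at least $c'/2$, so its worst pointwise MSE is at least $c'/2$. ∎

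## Appendix H. Proof of Corollary 2

Identify $f$ with its multi-affine extension, which satisfies (A1).

For the upper bound, use linear interpolation with $Y_0=\{0,1\}$. The expansion in Appendix A is then exact at level $0$, and all runs take place at vertices. At this level, Appendices B and D use only (A1). Since $s\ge2$, they give Lemmas 1 and 3 with $\kappa=d^{-(s+1)/2}$ and with $\Gamma$ replaced by $1$.

Use only this level, with $N_0=c_0N$ and $\gamma=2/3$. By (12), the MSE is at most $Cd^{s-1}/N$. The stopping argument of Appendix E enforces the budget $N$. The zero emulator supplies the bound $1$.

For the lower bound, repeat Appendix F with $m=1$, $\phi(t)=2t-1$ and $\Lambda=n^{-s/2}$. If $\|U\|_*\le\Lambda$, then $f_U$ is a polynomial of degree at most $s$ bounded by $1$ on the cube. The point $x^*$ is a vertex, and (14) holds because $N\le cd^s$. Formula (16) now gives $\epsilon^2\ge c\min(1,d^{s-1}/N)$, and the testing argument is unchanged. ∎
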